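\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{rem}{Remark}
\newcommand{\tp}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ofd}{\operatorname{ofd}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lr}{\mathcal{L}_{n,r}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\proof}{\noindent{\em Proof. }}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{On the convergence of alternating minimization for Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating minimization algorithm of Ciccone, Ferrante and Zorzi, which fits a low rank plus diagonal model to a covariance matrix, is considered. Their main theorem asserts convergence to a local minimum. We show that it is false as stated: for a $4\times4$ covariance matrix it fails on an open set of initial conditions. We then give a short elementary proof of a corrected theorem. Convergence holds under weaker assumptions than the original ones, and the limit is a strict local minimum once a curvature term is inserted in one hypothesis. For almost every covariance matrix, the corrected theorem covers every case in which the original one is true.
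\end{abstract}

\section{Introduction}

The problem of approximating a covariance matrix by a low rank matrix $L$ plus a diagonal matrix $D$ is the least squares form of \textit{Factor Analysis}, a subject which goes back to Spearman \cite{Sp}. Ciccone, Ferrante and Zorzi \cite{CFZ} treat it by optimizing $L$ and $D$ in turn. Their main theoretical result, \cite[Proposition 5.1]{CFZ}, states that under four hypotheses the iterates converge to a local minimum of the cost.

In this work we look for the simplest proof of that result. It cannot be proved at its stated strength, because it is false. We give a counterexample and then prove as much of the statement as we can. The convergence assertion is proved in full, under the eigenvalue gap condition conjectured to suffice in \cite[Remark 1]{CFZ}. Local minimality is proved after a correction of the last hypothesis, and the correction is shown to be necessary outside a null set of covariance matrices. The proof of the corrected theorem consists of two expansions of a square and one Schur complement. It needs neither the entrywise case analysis and eigenvector perturbation theory of \cite{CFZ} nor the Kurdyka--\L{}ojasiewicz inequality on which general convergence theorems rest.

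Section \ref{sec:prel} recalls the problem and the related literature, and Section \ref{sec:alg} the algorithm and the claim made for it. The counterexample is in Section \ref{sec:ex}. Section \ref{sec:conv}, which can be read directly after Section \ref{sec:alg}, contains the corrected theorem and its proof. Section \ref{sec:nec} deals with the necessity of the correction.

\subsection{Notation}
As in \cite{CFZ}, $\mathbf{Q}_n$ and $\mathbf{D}_n$ are the spaces of real symmetric and of diagonal $n\times n$ matrices. We use the inner product $\ip{X}{Y}=\tr(X\tp Y)$, and $\|\cdot\|$ is the associated (Frobenius or Euclidean) norm. We write $X\succeq0$ if $X$ is positive semidefinite, $X^\dagger$ for the pseudoinverse, and $\ofd(X)$ for $X$ with its diagonal set to zero. The diagonal matrix built from a vector $x$ is $\diag(x)$.

\section{Preliminaries and Problem Statement}\label{sec:prel}

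A model with $r$ common factors and uncorrelated noise has covariance $L+D$, where $L$ and $D$ belong respectively to
\[
\Lr=\{L\in\mathbf{Q}_n: L\succeq0,\ \operatorname{rank}L\le r\},\qquad
\Dn=\{D\in\mathbf{D}_n: D\succeq0\}.
\]
Given a covariance matrix $\Sigma$ and $1\le r<n$, the problem is to minimize
\[
f(L,D):=\|\Sigma-L-D\|^2\qquad\text{over }\Lr\times\Dn .
\]
This is a version of \textit{minimum residual factor analysis} \cite{HJ}, whose sensitivity to the starting point was noted in \cite{No}.

Minimizing in $L$ and $D$ in turn amounts to projecting alternately onto $\Lr$ and $\Sigma-\Dn$, see \cite[Section 6]{CFZ}. These sets need not meet. For such problems the closest general result we know is that of Zhu and Li \cite{ZL}. Following \cite{ABRS}, they use the Kurdyka--\L{}ojasiewicz inequality to prove convergence for semialgebraic sets with a ``three-point property'' and a local Lipschitz property of the projection. They need no assumption on the decay of the cost, but they conclude only that the limit is a critical point.

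Our tools are not new. The inequality behind Lemma \ref{lem:D} is the three-point property of convex sets, see \cite[eq.~(5)]{ZL}, and the one behind Lemma \ref{lem:L} is the usual inequality for proximal normals \cite{RW}. Our test for minimality is a classical second order condition \cite{BS}, worked out for this problem; see \cite{LL,YGY} for such conditions under rank constraints. The trapping of iterates by an inequality constraint in Section \ref{sec:random} is the mechanism found by Nouiehed, Lee and Razaviyayn \cite{NLR} for projected gradient descent. Section \ref{sec:nec} borrows from Bolte, Daniilidis and Lewis \cite{BDL} the idea of deriving generic quadratic growth from Alexandrov's theorem. We know of no earlier counterexample to, or correction of, \cite[Proposition 5.1]{CFZ}.

\section{The Algorithm and the Original Claim}\label{sec:alg}

Let $X=\sum_i s_iu_iu_i\tp$ with $s_1\ge\dots\ge s_n$ and $u_i$ orthonormal. By the semidefinite form of the Eckart--Young theorem \cite{EY,Ma},
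\begin{equation}\label{eq:P}
P_{\Lr}(X):=\sum_{i\le r}\max(s_i,0)\,u_iu_i\tp
\end{equation}
is a point of $\Lr$ nearest to $X$. The nearest point $P_{\Dn}(X)$ of $\Dn$ has diagonal entries $\max(X_{ii},0)$. From a diagonal $D_0$, drawn at random in \cite{CFZ}, the algorithm generates
\[
L_k=P_{\Lr}(\Sigma-D_{k-1}),\qquad D_k=P_{\Dn}(\Sigma-L_k),\qquad k=1,2,\dots
\]
From $(L_1,D_1)$ on, no update increases $f$. Put
\[
\varepsilon_k:=f(L_k,D_{k-1})-f(L_k,D_k).
\]
The hypotheses of \cite[Proposition 5.1]{CFZ} are the following.
\begin{itemize}
\item[(H1)] $\varepsilon_k=o(k^{-2q})$ for some $q>1$. (Then $D_k$ has a limit $D^*$.)
\item[(H2)] $S:=\Sigma-D^*$ has $n$ distinct eigenvalues. (Then $L_k$ has a limit $L^*$.)
\item[(H3)] $L^*$ has rank $r$.
\item[(H4)] The tangent space $\mathcal T$ of $\Lr$ at $L^*$ contains no nonzero diagonal matrix.
\end{itemize}
The claim is that, under (H1)--(H4), $(L_k,D_k)$ converges to a local minimum of $f$ on $\Lr\times\Dn$.

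\section{A Counterexample}\label{sec:ex}

Let $n=4$, $r=1$ and
\[
S=\begin{bmatrix}9&19&5&3\\19&9&3&5\\5&3&9&19\\3&5&19&9\end{bmatrix},\qquad
[\,v_1\ v_2\ v_3\ v_4\,]=\begin{bmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix}.
\]
Then $Sv_j=s_jv_j$ with $(s_1,s_2,s_3,s_4)=(36,20,-8,-12)$. We take $\Sigma=S+D^*$, where
\[
D^*=60I\qquad\text{or}\qquad D^*=\diag(0,60,60,60).
\]
In the second case $\Sigma$ is positive definite, since the Schur complement of $\Sigma_{11}=9$ is at least $(60-12-395/9)I$. Hence it is so in the first case too.

Put $L^*=P_{\Lr}(S)=9v_1v_1\tp$, and note that $S-L^*$ has zero diagonal. Conditions (H2) and (H3) are evident. The tangent matrices are $v_1h\tp+hv_1\tp$ with $h\in\mathbb R^4$. Such a matrix is diagonal only if $h_i+h_j=0$ for all $i\ne j$, which forces $h=0$. So (H4) holds.

However, \emph{$(L^*,D^*)$ is not a local minimum}. For $\tau\le1$ close to $1$ let $L=aa\tp$ with $a=3(\tau^{1/2},\tau^{1/2},\tau^{-1/2},\tau^{-1/2})\tp$, and let $D$ be the diagonal part of $\Sigma-L$. This pair is feasible, equals $(L^*,D^*)$ at $\tau=1$, and has cost
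\[
2(19-9\tau)^2+2(19-9/\tau)^2+208=606+2\,(19-9\tau-9/\tau)^2 .
\]
This is $608$ at $\tau=1$ and is smaller for $\tau$ slightly below $1$.

It remains to find runs in which $D_k\to D^*$ geometrically. Indeed, in such a run $L_k\to L^*$, because $s_1$ is simple. The cost therefore decreases to $608$, and (H1) follows from
\[
0\le\varepsilon_k\le f(L^*,D_{k-1})-608=\|D_{k-1}-D^*\|^2\qquad(k\ge2).
\]
For $D^*=60I$, an iteration maps $dI$, with $d<96$, to $\bigl(69-\frac{96-d}{4}\bigr)I=(45+\frac d4)I$. Thus $D_0=0$ gives $D_k=60(1-4^{-k})I$, and the claim is disproved.

\subsection{Random initialization}\label{sec:random}

The second choice of $D^*$ shows that the claim is not even true with probability one.

\begin{propo}\label{prop:ex}
Let $\Sigma=S+\diag(0,60,60,60)$ and $r=1$. For all $D_0$ in a nonempty open set of positive definite diagonal matrices, {\rm(H1)--(H4)} hold and the limit of $(L_k,D_k)$ is not a local minimum.
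\end{propo}
\proof
Write $D=D^*+\diag(x)$, and let $g(x)$ be the vector of diagonal entries of $L^*-P_{\Lr}(S-\diag(x))$. Then $g(0)=0$, and $g$ is smooth near $0$ since $s_1$ is simple and positive. For small $x$ an iteration is the map
\[
\Phi(x)=\bigl(\max(g_1(x),0),\,g_2(x),\,g_3(x),\,g_4(x)\bigr).
\]
We compute $J=g'(0)$. As $\diag(v_1)=I$, we have $g(tv_1)=tv_1/4$. For $j\ge2$ the matrix $\diag(v_j)$ swaps $v_1$ and $v_j$. So, up to $O(t^2)$, the matrix $S-t\diag(v_j)$ has top eigenvalue $36$ with eigenvector $v_1-tv_j/(36-s_j)$, and $g(tv_j)=18tv_j/(36-s_j)+O(t^2)$. Hence
\[
J=\tfrac14\Bigl(\tfrac14v_1v_1\tp+\tfrac98v_2v_2\tp+\tfrac9{22}v_3v_3\tp+\tfrac38v_4v_4\tp\Bigr).
\]
Since $\frac98>\frac14+\frac9{22}+\frac38$, every entry of $J$ has strictly the sign of the corresponding entry of $v_2v_2\tp$. Since $0\preceq J\preceq\frac12I+\frac5{32}v_2v_2\tp$, the lower right $3\times3$ block of $J$ has operator norm at most $\frac{31}{32}$. Choose $\eta>0$ so small that, for $\|x\|<\eta$, the formula for $\Phi$ is valid, $g'(x)$ has the same signs as $J$, and its lower right block has operator norm at most $0.98$. Let
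\[
C=\{x:\ \|x\|<\eta,\ x_1=0,\ x_2<0,\ x_3>0,\ x_4>0\}.
\]
For $x\in C$ the vector $g(x)=\int_0^1g'(tx)\,x\,dt$ has signs $(-,-,+,+)$, and the vector of its last three entries has norm at most $0.98\|x\|$. Thus $\Phi(x)\in C$ and $\|\Phi(x)\|\le0.98\|x\|$, so every run which enters $C$ converges geometrically to $D^*$.

Finally, the set of $x$ with $\|x\|<\eta$, $g_1(x)<0$ and $\Phi(x)\in C$ is open in $\mathbb R^4$ and contains $C$. Its intersection with $\{x_1>0\}$ is therefore open and nonempty, and gives the required initial conditions.
\qed

\section{Convergence analysis}\label{sec:conv}

We return to a general $\Sigma$ and treat first $D_k$, then $L_k$, and then the nature of the limit. The assumption of the first lemma follows from (H1).

\begin{lemm}\label{lem:D}
If $\sum_{k\ge2}\sqrt{\varepsilon_k}<\infty$, then $D_k$ converges to some $D^*\in\Dn$.
\end{lemm}
\proof
Since $D_k$ is the projection of $\Sigma-L_k$ onto a convex set,
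\begin{equation}\label{eq:obtuse}
\ip{\Sigma-L_k-D_k}{D-D_k}\le0\qquad\text{for all }D\in\Dn .
\end{equation}
Taking $D=D_{k-1}$ and expanding the square gives $\varepsilon_k\ge\|D_k-D_{k-1}\|^2$ for $k\ge2$. So the steps are summable.
\qed

From now on $s_1\ge\dots\ge s_n$ are the eigenvalues of $S=\Sigma-D^*$, and
\[
L^*:=P_{\Lr}(S),\qquad R:=S-L^*.
\]
Of the $n-1$ gaps required by (H2), only one is needed.

\begin{lemm}\label{lem:L}
If $D_k\to D^*$ and $s_r>s_{r+1}$, then $L_k\to L^*$.
\end{lemm}
\proof
Passing from $S$ to $L^*+tR$ multiplies by $t$ the eigenvalues discarded in \eqref{eq:P} and leaves the others unchanged. Because of the gap, there is $t>1$ for which the same eigenvalues are still discarded. Then $L^*$ is a nearest point to $L^*+tR$ as well. For $\Delta=L_{k+1}-L^*$ this gives $\|tR-\Delta\|^2\ge\|tR\|^2$, that is, $2\ip{R}{\Delta}\le\|\Delta\|^2/t$. By the optimality of $L_{k+1}$,
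\[
0\ge f(L_{k+1},D_k)-f(L^*,D_k)=\|\Delta\|^2-2\ip{R}{\Delta}+2\ip{D_k-D^*}{\Delta}.
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:lip}
(1-1/t)\,\|L_{k+1}-L^*\|\le2\,\|D_k-D^*\|,
\end{equation}
and the right side tends to zero.
\qed

When $L^*$ has rank $r$, call $(T,E)\in\mathcal T\times\mathbf D_n$ a \emph{critical direction} if $\ip{R}{E}=0$ and $E_{ii}\ge0$ whenever $D^*_{ii}=0$. Define
\[
Q(T,E):=\|T+E\|^2-2\tr\bigl(R\,T(L^*)^\dagger T\bigr).
\]
Hypothesis (H4) says that the first term of $Q$ is positive for $(T,E)\ne0$. The correction is to take the second term into account:
\begin{itemize}
\item[(H4$'$)] $Q(T,E)>0$ for every nonzero critical direction.
\end{itemize}

\begin{propo}\label{prop:main}
Assume $\sum_{k\ge2}\sqrt{\varepsilon_k}<\infty$ and $s_r>s_{r+1}$, as is the case under {\rm(H1)} and {\rm(H2)}.
\begin{itemize}
\item[\rm(a)] $(L_k,D_k)\to(L^*,D^*)$, and each of $L^*$, $D^*$ minimizes $f$ when the other is held fixed.
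\item[\rm(b)] If {\rm(H3)} and {\rm(H4$'$)} hold, the limit is a strict local minimum of $f$.
\item[\rm(c)] If {\rm(H3)} holds and $Q<0$ in some critical direction, the limit is not a local minimum.
\end{itemize}
\end{propo}
\proof
The two lemmas give convergence, and \eqref{eq:obtuse} becomes in the limit
\begin{equation}\label{eq:first}
\ip{R}{D-D^*}\le0\qquad\text{for all }D\in\Dn .
\end{equation}
Thus $D^*=P_{\Dn}(\Sigma-L^*)$. With the definition of $L^*$, this proves (a).

Assume (H3). In an orthonormal eigenbasis of $S$ we have $L^*=\left[\begin{smallmatrix}\Lambda&0\\0&0\end{smallmatrix}\right]$ and $R=\left[\begin{smallmatrix}0&0\\0&N\end{smallmatrix}\right]$, with $\Lambda$ positive definite of size $r$. A symmetric matrix near $L^*$ lies in $\Lr$ exactly when the Schur complement of its leading block vanishes. So the points of $\Lr$ near $L^*$ are
\[
L(T)=L^*+T+\begin{bmatrix}0&0\\0&B(\Lambda+X)^{-1}B\tp\end{bmatrix},\qquad
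T=\begin{bmatrix}X&B\tp\\B&0\end{bmatrix}\ \text{small},
\]
and the symmetric matrices $T$ of this shape form $\mathcal T$. We have $\ip{R}{T}=0$ and $\tr(NB\Lambda^{-1}B\tp)=\tr(RT(L^*)^\dagger T)$. Hence, with $\delta=\|T\|+\|E\|$,
\begin{equation}\label{eq:exp}
f(L(T),D^*+E)-f(L^*,D^*)=-2\ip{R}{E}+Q(T,E)+O(\delta^3).
\end{equation}

If the limit is not a strict local minimum, there are nonzero $(T_j,E_j)\to0$ with $D^*+E_j\in\Dn$ for which the left side of \eqref{eq:exp} is at most $0$. By \eqref{eq:first},
\[
0\le-2\ip{R}{E_j}\le-Q(T_j,E_j)+O(\delta_j^3).
\]
Along a subsequence, $(T_j,E_j)/\delta_j\to(T,E)\ne0$. Dividing the display by $\delta_j$ gives $\ip{R}{E}=0$, so $(T,E)$ is critical. Dividing it by $\delta_j^2$ gives $Q(T,E)\le0$. This proves (b).

If $(T,E)$ is critical, then $(L(tT),D^*+tE)$ is feasible for small $t>0$, and its cost is $f(L^*,D^*)+t^2Q(T,E)+O(t^3)$. This proves (c).
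\qed

The original hypotheses can also be kept as they are, at the price of one scalar inequality. Let $\theta=\min\{\|\ofd(T)\|:T\in\mathcal T,\ \|T\|=1\}$, so that (H4) means $\theta>0$.

\begin{coro}\label{cor}
If {\rm(H1)--(H4)} hold and $s_{r+1}<\theta^2s_r$, then $(L_k,D_k)$ converges to a strict local minimum of $f$.
\end{coro}
\proof
Let $\rho=\max(s_{r+1},0)/s_r<\theta^2$. Then $2\tr(NB\Lambda^{-1}B\tp)\le2\rho\|B\|^2\le\rho\|T\|^2$, while $\|T+E\|\ge\|\ofd(T)\|\ge\theta\|T\|$. So $Q(T,E)>0$ if $T\ne0$. As $Q(0,E)=\|E\|^2$, (H4$'$) holds.
\qed

\begin{rem}\rm
The proof in \cite{CFZ} breaks down where a displacement of $L^*$ that lowers the cost is replaced by its tangential part, and the cost is asserted to remain at most $f(L^*,D^*)$. The normal part which is dropped contributes $-2\tr(RT(L^*)^\dagger T)$, and this has the same order as the term $\|T+E\|^2$ which is kept. In Section \ref{sec:ex}, the critical direction $T=-(v_1v_2\tp+v_2v_1\tp)/4$, $E=\diag(v_2)/2$ has $Q=1-\frac{10}{9}$.
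\end{rem}

\begin{rem}\rm
Under (H4$'$) no assumption on $\varepsilon_k$ is needed. Let $D^*$ be merely a cluster point of $D_k$ at which $s_r>s_{r+1}$, (H3) and (H4$'$) hold. The cost is monotone and bounded below, so $\varepsilon_k\to0$ and $D_k-D_{k-1}\to0$. The proof of \eqref{eq:lip} did not use convergence. Hence $(L_k,D_k)\to(L^*,D^*)$ along a subsequence, \eqref{eq:first} holds, and $(L^*,D^*)$ is a strict local minimum as before. All cluster points of $(L_{k+1},D_k)$ have the same cost, so by \eqref{eq:lip} no other cluster point of $D_k$ lies near $D^*$. If $D_k$ did not converge, its vanishing steps would bring it infinitely often into a small annulus around $D^*$, producing such a point.
\end{rem}

\section{Necessity of the Corrected Hypothesis}\label{sec:nec}

Proposition \ref{prop:main} leaves undecided only the case in which $Q$ is nonnegative on the critical directions and vanishes on a nonzero one. We now show that, for almost every $\Sigma$, no true instance of the original claim is lost in this way. We use Alexandrov's theorem \cite[Section 6.4]{EG}: a finite convex function on a Euclidean space has a second order Taylor expansion at almost every point. Nothing above depends on this section.

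\begin{propo}
For given $n$ and $r$ there is a Lebesgue null set $\mathcal N\subset\mathbf Q_n$ with the following property. If $\Sigma\notin\mathcal N$ and a run of the algorithm satisfies {\rm(H1)--(H4)}, then its limit is a local minimum if and only if {\rm(H4$'$)} holds.
\end{propo}
\proof
Consider the closed balls of $\mathbf Q_n\times\mathbf D_n$ with rational center and radius which meet $\Lr\times\Dn$. For each of them let $M$ be the compact set of sums $L+D$ of the feasible pairs in the ball, and let
\[
\psi(Z)=\max_{Y\in M}\bigl(2\ip{Z}{Y}-\|Y\|^2\bigr),\qquad Z\in\mathbf Q_n .
\]
These are countably many convex functions. Let $\mathcal N$ be the union of their exceptional sets in Alexandrov's theorem.

Sufficiency of (H4$'$) is Proposition \ref{prop:main}(b). Conversely, let $\Sigma\notin\mathcal N$ and let $(L^*,D^*)$ be a local minimum. Pick one of the balls which contains this pair in its interior and on whose feasible part the pair minimizes $f$. Then $Y^*=L^*+D^*$ attains $\psi(\Sigma)$, so $\nabla\psi(\Sigma)=2Y^*$. Hence, for some $c>0$, all small $Z$ and all $Y\in M$,
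\[
2\ip{\Sigma+Z}{Y}-\|Y\|^2\le\psi(\Sigma+Z)\le2\ip{\Sigma+Z}{Y^*}-\|Y^*\|^2+c\|Z\|^2 .
\]
For $Y$ near $Y^*$ we may take $Z=(Y-Y^*)/c$, which gives
\[
\|\Sigma-Y\|^2-\|\Sigma-Y^*\|^2\ge\|Y-Y^*\|^2/c .
\]
Given a nonzero critical direction, put $Y=L(tT)+D^*+tE$, divide by $t^2$ and let $t\downarrow0$. By \eqref{eq:exp} we get $Q(T,E)\ge\|T+E\|^2/c$, which is positive by (H4).
\qed

\section{Conclusions}
The hypotheses of \cite[Proposition 5.1]{CFZ} guarantee that alternating minimization converges to a pair which is optimal in each variable separately. They do not guarantee a local minimum, even from a random start. With (H4$'$) in place of (H4) the limit is a strict local minimum, by a short and elementary argument. For almost every covariance matrix, this change excludes only runs for which the original conclusion is false.

\end{document}
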